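# Guarded HOUND: a Fixed-Memory, Parameter-free Differentiator with Optimal Error for Polynomial and Hölder Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an online differentiator of any order $n-1$ that stores $2n+5$ real numbers and a counter, and needs no information about the signal or the noise. For polynomials in white Gaussian noise, its mean square error asymptotically equals the Cramér–Rao bound. For signals with a bounded higher derivative and bounded noise, its errors stay bounded. We show that no linear differentiator, including HOUND, has both properties. In Gaussian noise, the error of our method on every Hölder class of order at most $n$ grows at most as a power of $\ln t$. Both the exponent and the leading constant are optimal among differentiators with comparable accuracy on polynomials, including those that know the class and store all the data. A second version, also with fixed memory, has an almost sure error bound that no differentiator improves by more than a constant factor.

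## 1 Introduction

A differentiator needs a long memory to remove noise and a short one to follow the signal. The balance is usually set from prior information. Sliding-mode differentiators [1] and the deterministically optimal differentiators of Seeber and Haimovich [2] use a known derivative bound. The recursive filters of Chow, Khasminskii and Liptser [3] are tuned to the smoothness and the noise intensity.

Katrichek's HOUND [4] has no such parameters. It is closely related to expanding-memory polynomial filters [5] and to online Legendre projection [6]. The main result of [4] has two parts: the errors vanish for noisy polynomials, and all errors are at most $2L+o(1)$ when $|f^{(n-1)}|\le L$. We show below that the second part fails for the lower derivatives, and that no linear method can repair it while keeping HOUND's variance decay.

Nonlinear adaptive methods [7, 8, 9] compare a bank of windows, which must grow with the range of time scales it covers. Pointwise adaptation costs a logarithmic factor [7, 10]. Exact constants are known for several batch problems [11, 12], and are tied to optimal recovery and moduli of continuity [13, 14].

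Our aim is to obtain both properties stated in [4], together with the exact optimal error in the remaining case of a noisy non-polynomial signal, using a fixed number of state variables. We switch between two filters according to a fading sum of squared innovations, a device from manoeuvre detection [15]. The new point is that one such sum, with suitable memory and a threshold read from the data, is exactly optimal for a continuum of smoothness classes. We know of no earlier fixed-memory differentiator that attains even the optimal order for all these classes.

## 2 Formulation of results

Fix $n\ge1$, and let $\mathcal P$ be the space of polynomials of degree at most $n-1$. We observe $y_t=f(t)+\eta_t$ for $t=1,2,\dots$. A *differentiator* computes measurable functions $\hat z_j[t]$ of $y_1,\dots,y_t$ for $0\le j\le n-1$. Its errors are $e_j[t]=\hat z_j[t]-f^{(j)}(t)$. *Gaussian noise* means independent $\eta_t\sim N(0,\sigma^2)$ with $\sigma>0$. The letters $C,c$ denote positive constants that depend only on $n$.

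For $0<\beta\le n$, write $\beta=r+\gamma$ with $r$ an integer and $0<\gamma\le1$, and put
$$[f]_\beta=\sup_{s\ne s'}\frac{|f^{(r)}(s)-f^{(r)}(s')|}{|s-s'|^\gamma},\qquad \mathcal F_\beta(L)=\{f:[1,\infty)\to\mathbb R:\ [f]_\beta\le L\}.$$
For an integer $k\ge1$, the bound $|f^{(k)}|\le L$ implies $f\in\mathcal F_k(L)$.

The discrete HOUND algorithm ([4], Equation (7), with unit step) can be written as a recurrence for $p_t\in\mathcal P$. Starting from $p_0=0$,
$$\varepsilon_t=y_t-p_{t-1}(t),\qquad p_t(s)=p_{t-1}(s)+\frac{\varepsilon_t}{t}\,G\Big(\frac st\Big),\qquad z_j[t]=p_t^{(j)}(t),\tag{1}$$
where $G\in\mathcal P$ is defined by $G^{(j)}(1)=\dfrac{n\,(n+j)!}{(j+1)!\,(n-j-1)!}$.

The $2L$ bound of [4] already fails for its continuous system with $n=2$,
$$z_0'=z_1-\tfrac4t(z_0-f),\qquad z_1'=-\tfrac6{t^2}(z_0-f).$$
Take $f(t)=t\sin\ln t$, so that $|f'|\le\sqrt2$. Substitution shows that
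$$z_0=f-\tfrac t5\cos\ln t,\qquad z_1=\tfrac65\sin\ln t$$
is a solution. Every other solution differs from it by $O(1/t)$, so $z_0-f$ is unbounded. The argument in [4] uses cancellation between terms that have already been replaced by absolute bounds. The underlying obstruction is linearity.

**Proposition 1.** *Let $j<\beta$, and let $\hat z_j[t]=\sum_{s\le t}k_{t,s}y_s$ with fixed coefficients satisfying $\sum_s k_{t,s}^2=O(t^{-2j-1})$. Then, without noise, $\liminf_{t\to\infty} t^{j-\beta}\sup_{f\in\mathcal F_\beta(1)}|e_j[t]|>0$.*

We therefore add a nonlinear guard to (1). Let $v_t\in\mathcal P$ interpolate the last $n$ samples, with $v_t=0$ for $t<n$. Let $\nabla$ be the backward difference, and set
$$d_t=\binom{2n}{n}^{-1/2}\nabla^ny_t\quad(d_t=0\text{ for }t\le n),\qquad \lambda_t=\ln\ln(t+16),\qquad H_t=\frac{\ln(t+16)}{\lambda_t}.$$
Five scalars start at zero and are updated by
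$$\begin{cases}
M_t=\max(M_{t-1},d_t^2)\\
V_t=V_{t-1}+(d_t^2-V_{t-1})/t\\
B_t=\max\big(B_{t-1},|v_t^{(n-1)}|\big)\\
U_t=\tfrac12U_{t-1}+\varepsilon_t^2\\
S_t=(1-1/H_t)S_{t-1}+\varepsilon_t^2 .
\end{cases}\tag{2}$$
The guard *accepts* $z_j[t]$ if
$$|z_{n-1}[t]|\le B_t,\qquad U_t\le4nM_t,\qquad S_t\le(2j+1)M_t+\lambda_t^{2/3}H_tV_t.\tag{3}$$
**Guarded HOUND** outputs $\hat z_j[t]=z_j[t]$ on acceptance and $\hat z_j[t]=v_t^{(j)}(t)$ otherwise. It stores $p_t$, the last $n$ samples, the five scalars and $t$.

For $j<\beta$ and $L,\theta>0$, define the rate
$$R_t(\theta)=L^{\frac{2j+1}{2\beta+1}}\big(2\theta\sigma^2\ln t\big)^{\frac{\beta-j}{2\beta+1}}\tag{4}$$
and the constant
$$\Omega=\sup\Big\{|(\phi-p)^{(j)}(0)|:\ [\phi]_\beta\le1\text{ on }(-\infty,0],\ p\in\mathcal P,\ \int_{-\infty}^0(\phi-p)^2\le1\Big\}.\tag{5}$$
This is a between-class modulus in the sense of [14]. It depends only on $n,j,\beta$, and $0<\Omega<\infty$.

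**Theorem 2.** *Guarded HOUND has the following properties.*

*(a) For $f\in\mathcal F_\beta(L)$, $j<\beta$, any noise sequence and all $t\ge n$,*
$$|e_j[t]|\le C\big(L+\max_{s\le t}|\eta_s|\big).\tag{6}$$
*If there is no noise and $|f^{(n-1)}|\le L$, then also $|e_{n-1}[t]|\le2L$ for all $t\ge n$.*

*(b) Let $f\in\mathcal P$. For i.i.d. centred noise of finite positive variance, $\hat z_j[t]=z_j[t]$ with probability tending to one. For Gaussian noise,*
$$\mathbb E\,e_j[t]^2\sim\frac{K_j\sigma^2}{t^{2j+1}},\qquad K_j=\frac1{2j+1}\Big(\frac{(n+j)!}{j!\,(n-j-1)!}\Big)^2,\tag{7}$$
*which is asymptotically the Cramér–Rao bound for the model $\mathcal P$.*

*(c) For Gaussian noise, every $\beta\in(j,n]$ and every $L>0$,*
$$\limsup_{t\to\infty}\ \sup_{f\in\mathcal F_\beta(L)}\frac{(\mathbb E\,e_j[t]^2)^{1/2}}{R_t(2j+1)}\le\Omega.\tag{8}$$

With sampling step $\Delta$, the right side of (6) becomes $C(L\Delta^{\beta-j}+\Delta^{-j}\max|\eta_s|)$. So without noise, and for $\Delta$ below a constant depending only on $n$, the hypothesis $|f^{(n-1)}|\le L$ gives the bound $2L$ for every derivative.

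The next theorem applies to all differentiators, including those that know $\beta,L,\sigma$ and have unlimited memory.

**Theorem 3.** *Let the noise be Gaussian, $j<\beta\le n$ and $L>0$.*

*(a) For all $\theta,\delta>0$ there are $f_0\in\mathcal P$, $f\in\mathcal F_\beta(L)$ and times $t_k\to\infty$ with the following property. Every differentiator with $\mathbb E_{f_0}e_j[t]^2\le t^{-\theta+o(1)}$ satisfies*
$$\mathbb P_f\big(|e_j[t_k]|\ge(\Omega-\delta)R_{t_k}(\theta)\big)\to1 .$$

*(b) If a differentiator has $e_j[t]\to0$ in probability for $f=0$, then for some $f\in\mathcal F_\beta(L)$ it has $|e_j[t]|\to\infty$ in probability along a subsequence.*

*(c) For every differentiator there is $f\in\mathcal F_\beta(L)$ such that $\limsup_t|e_j[t]|/R_t(1)\ge c$ almost surely.*

Part (a) with $\theta=2j+1$ shows that (8) is an equality. Its constant cannot be lowered even by giving up a factor $t^{o(1)}$ in (7). By part (b), convergence on polynomials is incompatible with bounded error on $\mathcal F_\beta(L)$ in Gaussian noise.

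To match part (c), we replace $v_t$ by a better fallback. It combines data-driven restarts, as in [16], with the confidence-interval idea of [8]. Put
$$\|g\|_{t,b}^2=\sum_{0\le i<b}g(t-i)^2,\qquad \kappa_j(a)=\max\{|u^{(j)}(0)|:\ u\in\mathcal P,\ \|u\|_{0,a}\le1\}.$$
Start from $a_n=n$, $q_n=\bar q=v_n$ and $S'_n=0$. At each $t>n$, do the following.

1. Put $a=a_{t-1}+1$ and $\varepsilon'_t=y_t-q_{t-1}(t)$. By one recursive least-squares step, obtain the fit $q\in\mathcal P$ to the last $a$ samples. Put $S'=(1-1/H_t)S'_{t-1}+(1-\kappa_0(a)^2)\,\varepsilon_t'^2$.
2. If $S'\le9M_t$, set $(a_t,q_t,S'_t)=(a,q,S')$. Otherwise *restart*: set $\bar q=q_{t-1}$ and $(a_t,q_t,S'_t)=(n,v_t,0)$.

For $t\ge n$, the fallback $w_j[t]$ is the point of the interval $q_t^{(j)}(t)\pm3\kappa_j(a_t)\sqrt{M_t}$ nearest to $\bar q^{(j)}(t)$. The whole algorithm now stores $4n+6$ real numbers and two counters.

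**Theorem 4.** *If $w_j[t]$ is output on rejection, then (6) and Theorem 2(b) still hold. Moreover, for Gaussian noise, every $\beta\in(j,n]$, every $L>0$ and every $f\in\mathcal F_\beta(L)$,*
$$\limsup_{t\to\infty}|e_j[t]|/R_t(1)\le C\quad\text{almost surely}.$$

Finally, consider the continuous model $dY=f\,d\tau+\sigma\,dW$ of [4], with $f$ defined on $[0,\infty)$. The average $Jf(t)=\int_{t-1}^tf$ maps $\mathcal P$ bijectively onto itself.

**Corollary 5.** *Run guarded HOUND on $y_t=Y(t)-Y(t-1)$. For $\tau\in[t,t+1)$, output $(J^{-1}\pi)^{(j)}(\tau)$, where $\pi=p_t$ on acceptance and $\pi=v_t$ otherwise. Then Theorem 2 holds at all real times $\tau\ge n$. Theorem 3 holds for differentiators that observe the whole past of $Y$.*

All proofs are in the Appendix.

## 3 Demonstration of results

For $n=2$, the recurrence (1) is
$$\begin{cases}
\varepsilon_t=y_t-z_0[t-1]-z_1[t-1]\\
z_0[t]=z_0[t-1]+z_1[t-1]+4\varepsilon_t/t\\
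z_1[t]=z_1[t-1]+6\varepsilon_t/t^2 .
\end{cases}$$
Here $d_t=(y_t-2y_{t-1}+y_{t-2})/\sqrt6$, and the fallback values are $y_t$ and $y_t-y_{t-1}$.

Let $|f'|\le L$, which is the hypothesis of [4]. Without noise $M_t\le2L^2/3$, so acceptance implies $\varepsilon_t^2\le16L^2/3$. Since $z_0[t]-y_t=(4/t-1)\varepsilon_t$, we get $|e_0[t]|\le4L/\sqrt3$ for all $t\ge2$.

To evaluate (5) for $\beta=1$ and $j=0$, put $g=\phi-p$ and $a=|g(0)|$. By (13) in the Appendix, the slope of $p$ is at most $1$ in absolute value. Hence $|g(x)|\ge(a-2|x|)_+$ and $1\ge\int g^2\ge a^3/6$. Equality is attained with $p(x)=-x$ and $g(x)=(a+2x)_+$, so $\Omega=6^{1/3}$.

The errors in estimating the signal compare as follows.

| Input | HOUND | Guarded HOUND |
|---|---|---|
| Straight line, Gaussian noise (RMS) | $\sim2\sigma/\sqrt t$ | $\sim2\sigma/\sqrt t$ |
| $\mathcal F_1(L)$, no noise (worst case) | at least of order $Lt$ | at most $4L/\sqrt3$ |
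| $\mathcal F_1(L)$, Gaussian noise (worst-case RMS) | at least of order $Lt$ | at most $(1+o(1))(12L\sigma^2\ln t)^{1/3}$ |

No differentiator with the accuracy of the first row can replace $12$ by a smaller number.

For $\beta<1$, $j=0$ and any $n$, (13) forces $p$ to be constant. The extremal function is then $(a-|x|^\beta)_+$, and
$$\Omega=\Big(\frac{(\beta+1)(2\beta+1)}{2\beta^2}\Big)^{\beta/(2\beta+1)}.$$

## 4 Conclusion

A guard with five scalar states and $n$ stored samples preserves the efficiency of HOUND on noisy polynomials. On other smooth signals, it replaces errors that grow as a power of $t$ by bounded errors under bounded noise, and by the exactly optimal logarithmic growth under Gaussian noise. The order remains the only choice left to the user.

The stochastic results are asymptotic in $t$, for fixed $L$ and $\sigma$ and regular sampling. They do not replace the finite-sample oracle inequalities available for filter banks, particularly when $L/\sigma$ is very small. We leave open whether a single fixed-memory output can satisfy both (8) and Theorem 4. The exact constant in Theorem 4 and the extension to irregular sampling are also open.

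## Appendix

### A. Elementary estimates

Let $T_t\in\mathcal P$ be the Taylor polynomial of degree $r$ of $f\in\mathcal F_\beta(L)$ at $t$. Then
$$|(f-T_t)^{(i)}(s)|\le L|s-t|^{\beta-i}\qquad(0\le i\le r).\tag{9}$$
In particular, $|\nabla^nf(t)|=|\nabla^n(f-T_t)(t)|\le CL$.

For $u\in\mathcal P$, an integer $b\ge n$ and $|s-t|\le10b$,
$$|u^{(i)}(s)|\le Cb^{-i-1/2}\|u\|_{t,b}.\tag{10}$$
Indeed, after the window is rescaled to $[-1,0]$, the quantities $b^{-1/2}\|u\|_{t,b}$ are norms on $\mathcal P$ that converge to the $L^2$ norm. They are therefore uniformly equivalent.

Next, suppose that polynomials $\pi_s$ satisfy $\pi_s=\pi_{s-1}+\varepsilon_s\Gamma_s$ and $\varepsilon_s=y_s-\pi_{s-1}(s)$ at the last $b$ steps up to $t$. Suppose also that $|\Gamma_k(s)|\le m$ for $t-b<s\le k\le t$. Then $y_s-\pi_t(s)=\varepsilon_s-\sum_{k=s}^t\varepsilon_k\Gamma_k(s)$, and the Cauchy–Schwarz inequality gives
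$$\|y-\pi_t\|_{t,b}\le(1+bm)\|\varepsilon\|_{t,b}.\tag{11}$$
For the recurrence (1) we may take $m=C/(t-b+1)$.

The sequence $H_t$ increases and exceeds $2$. We have $S_t=\sum_{s\le t}\omega_{t,s}\varepsilon_s^2$, where $\omega_{t,s}=\prod_{k=s+1}^t(1-1/H_k)$. These weights satisfy
$$2^{s-t}\le\omega_{t,s}\le(1-1/H_t)^{t-s}.$$
Hence $U_t\le S_t$ and $\sum_s\omega_{t,s}\le H_t$. The weights tend to $1$ uniformly on any window of the last $o(H_t)$ samples.

For a given $\theta$, put
$$\rho_t=\sigma\sqrt{2\theta\ln t},\qquad h_t=(\rho_t/L)^{2/(2\beta+1)}.$$
Then $h_t\to\infty$, $h_t=o(H_t)$, and
$$Lh_t^{\beta+1/2}=\rho_t,\qquad R_t(\theta)=Lh_t^{\beta-j}=\rho_th_t^{-j-1/2}.\tag{12}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. A small multiple $\psi_*$ of $e^x\chi(x)$ satisfies $|\psi_*|\le1/4$, $[\psi_*]_\beta\le1/2$ for all $\beta\le n$, and $\psi_*^{(j)}(0)\ge c$. We call $Lh^\beta\psi_*((s-t)/h)$ the *standard bump* of centre $t$ and width $h\ge1$. The sum of its squared samples is at most $\frac3{16}L^2h^{2\beta+1}$. Any signed sum of standard bumps with disjoint supports lies in $\mathcal F_\beta(L)$, because an increment involves at most two of them.

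**Proof of Proposition 1.** Let $f$ be the standard bump with $L=1$, centre $t$ and width $h=\delta t$. Then $f^{(j)}(t)\ge ch^{\beta-j}$. By Cauchy–Schwarz, $|\hat z_j[t]|=O(\delta^{j+1/2})h^{\beta-j}$. It remains to fix $\delta$ small enough. ∎

### B. The recurrence (1) on polynomials

**Lemma 6.** *Let $f\in\mathcal P$, and let the noise be i.i.d. and centred with variance $\sigma^2\in(0,\infty)$. Then $\mathbb E(z_j[t]-f^{(j)}(t))^2\sim K_j\sigma^2t^{-2j-1}$. The prediction error $\zeta_t=(p_{t-1}-f)(t)$ satisfies $\mathbb E\zeta_t^2=O(1/t)$.*

*Proof.* Work in $L^2(0,1)$. The shifted Legendre polynomials satisfy $\|P_k\|^2=1/(2k+1)$ and $P_k^{(j)}(1)=\frac{(k+j)!}{j!(k-j)!}$ for $k\ge j$. Induction on $n$ gives
$$\sum_{k<n}(2k+1)P_k^{(j)}(1)=G^{(j)}(1),\qquad\sum_{k<n}(2k+1)P_k^{(j)}(1)^2=K_j.$$
The two induction steps are the identities
$$(k+1)(k+1+j)-k(k-j)=(j+1)(2k+1),\qquad(k+1+j)^2-(k-j)^2=(2j+1)(2k+1).$$
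The first sum shows that $\langle G,u\rangle=u(1)$ for $u\in\mathcal P$. The second shows that the functional $u\mapsto u^{(j)}(1)$ has squared norm $K_j$ on $\mathcal P$.

Put $u_t(x)=(p_t-f)(tx)$. By (1),
$$u_t=u_{t-1}+\tfrac1t\big(xu_{t-1}'-u_{t-1}(1)G\big)+O(t^{-2})u_{t-1}+\tfrac{\eta_t}{t}G,$$
where $O(t^{-2})$ is a deterministic operator on $\mathcal P$. Integration by parts gives $\langle xu'-u(1)G,x^k\rangle=-(k+1)\langle u,x^k\rangle$ for $k<n$. So the vector $\mu_t=(\langle u_t,x^k\rangle)_{0\le k<n}$ satisfies
$$\mu_t=\big(I-t^{-1}\operatorname{diag}(1,\dots,n)+O(t^{-2})\big)\mu_{t-1}+t^{-1}\eta_t(1,\dots,1)^{\mathsf T}.$$
It follows that $\mathbb E|\mu_t|^2\le(1-2/t+O(t^{-2}))\mathbb E|\mu_{t-1}|^2+n\sigma^2t^{-2}$. Thus $\mathbb E|\mu_t|^2=O(1/t)$, which gives the bound on $\zeta_t$.

Each entry $m_t=\mathbb E\mu_{t,k}\mu_{t,l}$ then satisfies
$$m_t=\Big(1-\frac{k+l+2}t\Big)m_{t-1}+\frac{\sigma^2}{t^2}+O(t^{-3}).$$
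Solving this scalar recurrence gives $tm_t\to\sigma^2/(k+l+1)=\sigma^2\langle x^k,x^l\rangle$. Hence $t\,\mathbb E\langle u_t,\nu\rangle^2\to\sigma^2\|\nu\|^2$ for every $\nu\in\mathcal P$. Choose $\nu$ to represent $u\mapsto u^{(j)}(1)$, and note that $u_t^{(j)}(1)=t^j(z_j[t]-f^{(j)}(t))$. ∎

In Gaussian noise, the Cramér–Rao bound for $f^{(j)}(t)$ is $\sigma^2\kappa_j(t)^2$. By convergence of Riemann sums, it is also asymptotic to $K_j\sigma^2t^{-2j-1}$.

### C. The constant $\Omega$

**Lemma 7.** *We have $0<\Omega<\infty$. For every $\delta>0$ there are $Q\in\mathcal P$ and a compactly supported $\psi$ such that*
$$[Q+\psi]_\beta\le1\text{ on }\mathbb R,\qquad\int_{-\infty}^0\psi^2<1,\qquad|\psi^{(j)}(0)|>\Omega-\delta.$$
*Here $Q$ is a multiple of $x^{r+1}$, and $Q=0$ if $\gamma<1$.*

*Proof.* The pair $(\psi_*,0)$ shows that $\Omega>0$. Let $(\phi,p)$ be admissible in (5), and put $g=\phi-p$. If $T_x$ is the Taylor polynomial of $\phi$ at $x\le0$, then $\|T_x-p\|_{L^2(x-1,x)}\le2$. So all derivatives of $T_x-p$ at $x$ are bounded by $C$.

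Consequently $g,\dots,g^{(r)}$ are bounded by $C$, and $\Omega<\infty$. Also, the polynomial $p^{(r+1)}$ is bounded on a half-line, so it is a constant $c_0$. We obtain
$$|g^{(r)}(x)-g^{(r)}(x')+c_0(x-x')|\le|x-x'|^\gamma,\qquad|c_0(x-x')|\le|x-x'|^\gamma.\tag{13}$$
The first inequality is $[\phi]_\beta\le1$. Letting $|x-x'|\to\infty$ in it gives $c_0=0$ if $\gamma<1$ and $|c_0|\le1$ if $\gamma=1$, which is the second.

Extend $g$ to $x>0$ by its Taylor polynomial of degree $r$ at $0$. Then (13) holds on $\mathbb R$. Put $Q=c_0x^{r+1}/(r+1)!$ and $\chi_\ell(x)=\chi(x/\ell)$.

On $[-\ell,\ell]$ we have $g^{(i)}=O(\ell^{r-i})$ for $i\le r$. Leibniz's rule gives $(g\chi_\ell)^{(r)}=g^{(r)}\chi_\ell+E_\ell$, with $E_\ell=O(1)$ and $E_\ell'=O(1/\ell)$. So both $E_\ell$ and $\chi_\ell$ have $\gamma$-Hölder constant $O(\ell^{-\gamma})$. The increment of $(Q+g\chi_\ell)^{(r)}$ from $x'$ to $x$ is therefore
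$$\chi_\ell(x)\big(g^{(r)}(x)-g^{(r)}(x')+c_0(x-x')\big)+(1-\chi_\ell(x))\,c_0(x-x')+O(\ell^{-\gamma})|x-x'|^\gamma.$$
By (13), $[Q+g\chi_\ell]_\beta\le1+O(\ell^{-\gamma})$. To finish, take a nearly extremal pair, multiply $Q$ and $g\chi_\ell$ by a number slightly below $1$, and take $\ell$ large. ∎

**Lemma 8.** *For every $\delta>0$ there is $A$ such that, for all $h\ge A$, $t\ge Ah+1$, $L>0$, $f\in\mathcal F_\beta(L)$ and $p\in\mathcal P$,*
$$|(f-p)^{(j)}(t)|\le(\Omega+\delta)\,h^{-j-1/2}\max\big\{Lh^{\beta+1/2},\ \|f-p\|_{t,Ah}\big\}.$$

*Proof.* Otherwise, take a counterexample for each $A=k\in\mathbb N$, with $h=b_k\ge k$. Substitute $s=t+b_kx$, and multiply $f$ and $p$ by $\sqrt{b_k}$ divided by the maximum above. This gives $\phi_k$ and $\pi_k\in\mathcal P$ with $[\phi_k]_\beta\le1$ on $[-k,0]$ and
$$\frac1{b_k}\sum_{0\le i<kb_k}(\phi_k-\pi_k)^2\Big(-\frac i{b_k}\Big)\le1,\qquad|(\phi_k-\pi_k)^{(j)}(0)|>\Omega+\delta.$$

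Subtract the Taylor polynomial of $\phi_k$ at $0$ from both functions. By (9) and the Arzelà–Ascoli theorem, a subsequence of $\phi_k$ converges in $C^r$ on compact sets. The terms with $i<b_k$, together with (10), show that the coefficients of $\pi_k$ are bounded. So we may assume that $\pi_k$ converges too.

Passing to the limit in the Riemann sums on each compact interval shows that the limiting pair is admissible in (5). Since $j\le r$, its value is at least $\Omega+\delta$, a contradiction. ∎

### D. Proof of Theorem 2

**Part (a).** By (9) and (10) with $b=n$,
$$|v_t^{(j)}(t)-f^{(j)}(t)|\le C\|y-T_t\|_{t,n}\le C(L+\|\eta\|_{t,n}).\tag{14}$$
On acceptance, $\|\varepsilon\|_{t,n}^2\le2^nU_t\le CM_t$. Then (11) gives $\|v_t-p_t\|_{t,n}\le C\sqrt{M_t}$, and (10) gives $|z_j[t]-v_t^{(j)}(t)|\le C\sqrt{M_t}$. Since $\sqrt{M_t}\le C(L+\max_{s\le t}|\eta_s|)$, the bound (6) follows.

Without noise, $v_t^{(n-1)}=\nabla^{n-1}f(t)$ is a value of $f^{(n-1)}$. So $|f^{(n-1)}|\le L$ implies $|\hat z_{n-1}[t]|\le B_t\le L$, and the error is at most $2L$.

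**Part (b), general noise.** Here $\varepsilon_s=\eta_s-\zeta_s$, and $d_s$ contains only noise. Put $Z_t=\sum_s\omega_{t,s}\zeta_s^2$. By Lemma 6, $\mathbb EZ_t=O(H_t/t)$. We show that each test in (3) passes with probability tending to one.

*First test.* The variable $v_s^{(n-1)}$ is nondegenerate, and its mean is the constant $f^{(n-1)}$. So for some $\delta>0$, its modulus exceeds $|f^{(n-1)}|+\delta$ with positive probability. Values $n$ steps apart are independent. Hence $B_t\ge|f^{(n-1)}|+\delta$ except with exponentially small probability. Meanwhile $z_{n-1}[t]\to f^{(n-1)}$ in mean square.

*Second test.* We have $\sqrt{U_t}\le(\sum_s2^{s-t}\eta_s^2)^{1/2}+\sqrt{Z_t}$. For unbounded noise, this is bounded in probability while $M_t\to\infty$. For bounded noise whose support has diameter $D$,
$$M_t\to4^{n-1}D^2\Big/\binom{2n}n\ge D^2/2.$$
Centring gives $\|\eta\|_\infty<D$, so $\sum_s2^{s-t}\eta_s^2\le2\|\eta\|_\infty^2<4n\lim M_t$.

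*Third test.* We have $\mathbb ES_t=O(H_t)$ and $V_t\to\sigma^2$ almost surely. Markov's inequality applies because $\lambda_t\to\infty$.

**Part (b), Gaussian noise.** Call a probability *negligible* if it is $O(t^{-k})$ for every $k$. The errors of (1) are Gaussian. By Lemma 6, the first test therefore fails with negligible probability. By Minkowski's inequality, every $L^k$ norm of $Z_t$ is $O(H_t/t)$, so $\mathbb P(Z_t>1)$ is also negligible.

The variables $d_{n+1},d_{2(n+1)},\dots$ are independent $N(0,\sigma^2)$. Each has square above $2\sigma^2(\ln t-\sqrt{\ln t})$ with probability at least $c\,e^{\sqrt{\ln t}}/(t\sqrt{\ln t})$. Using this and the lower tail of the chi-square law, we have
$$M_t\ge2\sigma^2\big(\ln t-\sqrt{\ln t}\big),\qquad V_t\ge\frac{\sigma^2}{2n+2}\tag{15}$$
except with negligible probability. Put $c_1=1/(6n+6)$. Under (15) and for large $t$, the last two thresholds in (3) both exceed
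$$\sigma^2\big(4j+2+2c_1\lambda_t^{-1/3}\big)\ln t.\tag{16}$$

The function $(\sum_s\omega_{t,s}\eta_s^2)^{1/2}$ is $1$-Lipschitz in $\eta$ and has mean at most $\sigma\sqrt{H_t}$. By Gaussian concentration,
$$U_t\le S_t\le\big(\sigma x+\sigma\sqrt{H_t}+1\big)^2$$
except with probability $e^{-x^2/2}$ plus a negligible term. Take $x^2=(4j+2+c_1\lambda_t^{-1/3})\ln t$. The right side is then $\sigma^2x^2+O(\lambda_t^{-1/2}\ln t)$, which is below (16) for large $t$. Thus the rejection event $\mathcal R_t$ satisfies
$$\mathbb P(\mathcal R_t)=O\big(t^{-2j-1}(\ln t)^{-3}\big).$$

Put $N_t=\max_{s\le t}|\eta_s|$. By (6) with $\beta=n$ and $L=0$,
$$\mathbb E\big[e_j[t]^2;\mathcal R_t\big]\le C(\ln t)^2\,\mathbb P(\mathcal R_t)+C\,\mathbb E\big[N_t^2;N_t>\ln t\big]=o(t^{-2j-1}).$$
By Cauchy–Schwarz and Gaussianity, $\mathbb E[(z_j[t]-f^{(j)}(t))^2;\mathcal R_t]=o(t^{-2j-1})$ as well. Now (7) follows from Lemma 6.

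**Part (c).** Take $\theta=2j+1$, fix $\delta>0$, and let $A$ be given by Lemma 8. Put $b=\lceil Ah_t\rceil=o(H_t)$. By (11), $\|y-p_t\|_{t,b}\le(1+o(1))\sqrt{S_t}$. So on acceptance,
$$\|f-p_t\|_{t,b}\le(1+o(1))\Big(\sqrt{(2j+1)M_t}+\sqrt{\lambda_t^{2/3}H_tV_t}\Big)+\|\eta\|_{t,b}.\tag{17}$$

The signal contributes at most $CL$ to each $d_s$, and the noise contributes an $N(0,\sigma^2)$ variable. A union bound gives
$$\mathbb P\Big(\sqrt{M_t}>CL+\sigma\sqrt{2\ln t}+\sigma x\Big)\le2e^{-x^2/2}\qquad(x\ge0).$$
Also, $\mathbb EV_t\le\sigma^2+CL^2$, $\lambda_t^{2/3}H_t=o(\ln t)$ and $\mathbb E\|\eta\|_{t,b}^2=o(\ln t)$. Hence the right side of (17) is at most $\rho_t+X_t$, where $X_t\ge0$ and $\mathbb EX_t^2=o(\rho_t^2)$ uniformly over $\mathcal F_\beta(L)$.

Lemma 8 holds for every polynomial, so it applies to the random $p_t$. With (12), it gives
$$|e_j[t]|\le(\Omega+\delta)R_t(\theta)(1+X_t/\rho_t)$$
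on acceptance. By (14), rejection contributes $O(1)=o(R_t(\theta)^2)$ to the mean square error. Letting $\delta\to0$ proves (8). ∎

### E. Proof of Theorem 3

Parts (a) and (b) use the two-point idea of [7, 10]. Part (c) uses independent signs, as in [17].

Let $\Phi$ be the standard normal distribution function. For an event $E$ determined by the first $t$ samples, the Neyman–Pearson lemma gives
$$\mathbb P_f(E)\le\Phi\Big(\Phi^{-1}\big(\mathbb P_{f_0}(E)\big)+\sigma^{-1}\|f-f_0\|_{t,t}\Big).\tag{18}$$

**Part (a).** Take $Q$ and $\psi$ from Lemma 7, and let $I=\int_{-\infty}^0\psi^2<1$. With $k_0$ large, put
$$t_k=2^{k!},\qquad\psi_k(s)=Lh_{t_k}^\beta\psi\Big(\frac{s-t_k}{h_{t_k}}\Big),\qquad f_0=LQ,\qquad f=f_0+\sum_{k\ge k_0}\psi_k.$$

We first check that $f\in\mathcal F_\beta(L)$. By scaling, $[f_0+\psi_k]_\beta\le L$ for each $k$, and the supports of the $\psi_k$ are disjoint. If $\gamma=1$, the constraint is local, so this suffices. If $\gamma<1$, then $f_0=0$, and it remains to consider two points in the supports of $\psi_l$ and $\psi_k$ with $l<k$. Their distance is at least $t_k/2$, while the increment of $f^{(r)}$ is $O(h_{t_k}^\gamma)$. So the Hölder condition holds when $k_0$ is large.

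Since $\sum_{l<k}\ln t_l=o(\ln t_k)$, Riemann sums and (12) give
$$\sigma^{-2}\|f-f_0\|_{t_k,t_k}^2=(2\theta I+o(1))\ln t_k.$$
Let $E_k=\{|\hat z_j[t_k]-f_0^{(j)}(t_k)|>1\}$. By Markov's inequality, $\mathbb P_{f_0}(E_k)\le t_k^{-\theta+o(1)}$. Therefore
$$\Phi^{-1}\big(\mathbb P_{f_0}(E_k)\big)\le-(1-o(1))\sqrt{2\theta\ln t_k}.$$
As $I<1$, (18) gives $\mathbb P_f(E_k)\to0$. Outside $E_k$, the error for the signal $f$ is at least $|\psi^{(j)}(0)|R_{t_k}(\theta)-1$. This exceeds $(\Omega-\delta)R_{t_k}(\theta)$ for large $k$.

**Part (b).** Take $f_0=0$, and let $f$ be a sum of disjoint standard bumps in $[1,\infty)$, with widths $k$ and increasing integer centres $t_k$. The norm $\|f\|_{t_k,t_k}$ does not depend on where the centres are placed. By consistency at $0$, we can choose them successively so large that (18) gives $\mathbb P_f(E_k)\le1/k$. Outside $E_k$, the error is at least $cLk^{\beta-j}-1$.

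**Part (c).** Take $\theta=1$ and $t_k=k^2$ for $k\ge k_0$. Let $\psi_k$ be the standard bump of centre $t_k$ and width $h_{t_k}$. The supports are disjoint, and $\sum_s\psi_k(s)^2\le\sigma^2\ln k$. Let $f=\sum_k\xi_k\psi_k$ with independent uniform signs $\xi_k$.

Given all the samples, the signs remain independent. Let $\alpha_k$ be the conditional probability of the less likely value of $\xi_k$. It depends only on the samples in the $k$-th support, so the $\alpha_k$ are independent. The mean of $\alpha_k$ is the Bayes error for testing the sign, so $\mathbb E\alpha_k\ge\Phi(-\sqrt{\ln k})$. These means are not summable, and hence $\sum\alpha_k=\infty$ almost surely.

For given data, at least one value of $\xi_k$ makes $|e_j[t_k]|\ge\psi_*^{(j)}(0)R_{t_k}(1)$. Apply the second Borel–Cantelli lemma conditionally on the data. It shows that, almost surely, this inequality holds infinitely often. Fubini's theorem then gives a fixed sign sequence for which the same is true. ∎

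### F. Proof of Theorem 4

The least-squares step has the form $q=q_{t-1}+\varepsilon'_t\Gamma_t$. Here $\Gamma_t$ is the fit to the data equal to $1$ at $t$ and to $0$ at the previous $a-1$ points. The step increases the residual sum of squares by $(1-\kappa_0(a)^2)\varepsilon_t'^2$. So the trial value $S'$ is at most the residual sum of squares of $q$.

By (10), $\kappa_j(a)\le Ca^{-j-1/2}$. Since $\|\Gamma_t\|_{t,a}=\kappa_0(a)$, we also have $|\Gamma_t|\le C/a$ on the window. Finally, $1-\kappa_0(a)^2\ge c$ for $a>n$, because this quantity is positive and tends to $1$.

**The bound (6) and part (b).** Always $S'_t\le9M_t$. Let $\tau\le t$ be the last restart time, or $\tau=n$ if there was none. Apply (11) with $b=n$ to $\pi_s=q_{\max(s,\tau)}$. Within this window the innovations up to time $\tau$ vanish, because $q_\tau$ interpolates the data. The later ones have sum of squares at most $CS'_t$.

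Hence $\|v_t-q_t\|_{t,n}\le C\sqrt{M_t}$, and so $|w_j[t]-v_t^{(j)}(t)|\le C\sqrt{M_t}$. This proves (6). The proof of Theorem 2(b) used no other property of the fallback.

**The almost sure bound.** Take $\theta=1$. The following statements hold almost surely:
$$\sqrt{M_t}\sim\rho_t,\qquad\|\eta\|_{t,h_t}\le(1+o(1))\rho_t,\qquad V_t=O(1).$$
For the first, apply the Borel–Cantelli lemma to the noise part of $d_t$, using its Gaussian tail and (15); the signal changes $\sqrt{M_t}$ by at most $CL$. The second follows from Gaussian concentration, $h_t=o(\ln t)$ and the Borel–Cantelli lemma. The third follows from the law of large numbers.

Fix such an outcome and let $t$ be large. By (9) and (12),
$$\|y-T_t\|_{t,b}\le(2+o(1))\rho_t\le3\sqrt{M_t}\qquad\text{for all integers }b\le h_t.\tag{19}$$
We draw three consequences.

*(i) No restart occurs at a trial age $a\le h_t$.* Indeed, $S'\le\|y-T_t\|_{t,a}^2\le9M_t$.

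*(ii) If $a_t\le h_t$, the interval defining $w_j[t]$ contains $f^{(j)}(t)$.* Least squares is an orthogonal projection, so $|(q_t-T_t)^{(j)}(t)|\le\kappa_j(a_t)\|y-T_t\|_{t,a_t}$. Now use (19).

*(iii) If $a_t\ge h_t/2$, then $|(q_t-f)^{(j)}(s)|\le CR_t(1)$ for $|s-t|\le2h_t$.* Take $b=\lfloor h_t/4\rfloor$. The last $b$ steps were ordinary updates at ages at least $b$. So (11) gives $\|y-q_t\|_{t,b}\le C\sqrt{S'_t}\le C\rho_t$. By (19), $\|q_t-T_t\|_{t,b}\le C\rho_t$. Now apply (10), (9) and (12).

If the guard accepts, then $S_t\le C\rho_t^2$. The argument of (iii), applied to $p_t$, gives $|e_j[t]|\le CR_t(1)$.

If the guard rejects and $a_t>h_t$, the same bound follows from (iii) and $3\kappa_j(a_t)\sqrt{M_t}\le CR_t(1)$.

If the guard rejects and $a_t\le h_t$, the last restart time $\tau$ satisfies $t-(\tau-1)\le h_t\le2h_{\tau-1}$. By (i), $a_{\tau-1}>h_\tau-1\ge h_{\tau-1}/2$. Applying (iii) at time $\tau-1$ gives $|(\bar q-f)^{(j)}(t)|\le CR_t(1)$. By (ii), projection onto the interval cannot increase this error. ∎

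### G. Proof of Corollary 5

The samples are $Jf(t)$ plus independent $N(0,\sigma^2)$ noise, and $[Jf]_\beta\le[f]_\beta$. So Theorem 2 controls $(\pi-Jf)^{(j)}(t)$.

Put $u=\pi-JT_t$. By (9), $|(Jf-JT_t)^{(i)}(s)|\le L(|s-t|+1)^{\beta-i}$ for $i\le r$. On $\mathcal P$, the map $J^{-1}$ followed by a shift by $\tau-t$ is the identity plus a combination of derivatives with bounded coefficients. Hence, for $j<\beta$, the error at time $\tau$ differs from $(\pi-Jf)^{(j)}(t)$ by at most
$$CL+C\sum_{i>j}|u^{(i)}(t)|.$$
By (10), the sum is at most $Cb^{-j-3/2}\|u\|_{t,b}$ for any $b\ge n$. We bound it in each part of Theorem 2.

- In part (a), the choice $b=n$ bounds it by $C(L+\max_{s\le t}|\eta_s|)$. The bound $2L$ persists because $(J^{-1}\pi)^{(n-1)}=\pi^{(n-1)}$.
- In part (b), take $\beta=n$ and $L=0$. For $\pi=p_t$, the sum has root mean square $O(t^{-j-3/2})$ by Lemma 6. Rejection is handled through (6), as before.
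- In part (c), on acceptance take $b=\lceil Ah_t\rceil$. By (17), the sum has root mean square $O(R_t(\theta)/h_t)$. On rejection, the choice $b=n$ gives $O(1)$.

Thus Theorem 2 holds at real times. By the Cameron–Martin formula, (18) and the Bayes error used in Section E hold for continuous observations, with sums of squares replaced by integrals. The proof of Theorem 3 is otherwise unchanged. ∎
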